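# The Complexity of Counterfactually Fair Feature Selection with a Partially Known Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactually fair prediction needs to know which attributes descend from the sensitive attribute. When the causal graph is known only up to a maximally oriented partially directed acyclic graph (MPDAG), Zuo et al. sort the attributes into definite descendants, possible descendants and definite non-descendants. Their time bound is cubic in the size $N$ of the graph, and later criteria give a quadratic bound. This paper shows how far these bounds can be lowered. We give an $O(\kappa N)$ algorithm, where $\kappa\le\sqrt{2N}$ is the size of a largest clique among the siblings of the sensitive attribute. We then prove that the resulting exponent $3/2$ can be improved if and only if it can be improved for answering $N$ reachability queries from $\sqrt N$ vertices of a DAG. The bound is optimal for monotone circuits unconditionally. Under the $k$-Cycle Hypothesis it is optimal, up to $N^{o(1)}$, for all algorithms. In contrast, all definite *ancestors* of a vertex can be found in linear time. We also give matching upper and conditional lower bounds for several sensitive attributes and for randomly revealed background knowledge.

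## 1 Introduction

Predictors trained on historical data can pass the influence of a sensitive attribute, such as gender or race, on to their decisions. Counterfactual fairness [2] rules this out by requiring that an individual's prediction would not have changed had the attribute been different. The simplest way to meet the requirement is to use only non-descendants of the attribute. On a causal directed acyclic graph (DAG), one graph search finds them.

Data and background knowledge usually determine only a set of DAGs, represented by an MPDAG [3]. Zuo et al. [1] therefore call a vertex $T\neq S$

- a *definite descendant* of $S$ when it descends from $S$ in all of these DAGs,
- a *definite non-descendant* when it does so in none,
- a *possible descendant* otherwise.

Their method `Fair` keeps the definite non-descendants of the sensitive attribute, and `FairRelax` discards only the definite descendants. Both rest on a graphical criterion and an algorithm for this classification. The same classification underlies later work on fairness and local causal discovery [9, 25].

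Many causal queries that return a set of vertices have linear-time algorithms [10, 18], and the set used by `Fair` is one of them [6]. So it is natural to ask: can the features of `FairRelax` be selected as quickly as on a known DAG? Related work is discussed in Appendix D.

We keep the setting of [1], without latent confounders or selection bias. Our contributions, for a graph of size $N$, are the following.

- We classify all vertices with respect to $S$ in time $O(\kappa N)\subseteq O(N^{3/2})$. We classify one pair, or find all definite ancestors of one vertex, in time $O(N)$ (Theorem 4.5).
- We show that the classification is equivalent to a basic reachability problem (Theorem 5.2), and derive matching lower bounds (Theorem 5.3).
- With several sensitive attributes, the optimal exponent under the $k$-Cycle Hypothesis rises from $3/2$ to $2$ (Theorem 5.5).
- If a random fraction $p$ of the orientations is known, the time drops to $O(N\log N/p)$, which is again conditionally optimal up to $N^{o(1)}$ (Theorem 5.6).

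## 2 Background

### 2.1 Causal graphs and ancestral relations

**CPDAGs and MPDAGs.** A Markov equivalence class of DAGs is represented by its completed partially directed acyclic graph (CPDAG). Background knowledge fixes the directions of some further edges. The DAGs that remain form a nonempty set $[\mathcal G]$. The MPDAG $\mathcal G$ directs exactly those edges on which all of them agree.

**Notation.** We write $pa(S)$, $ch(S)$ and $sib(S)$ for the vertices $V$ with $V\to S$, $S\to V$ and $S-V$ in $\mathcal G$, and $adj(S)$ for their union. A second argument names a different graph. The set $an(T,\mathcal G)$ consists of $T$ and all vertices with a directed path to $T$. The words *adjacent*, *clique*, *chordless* and *chordal* always refer to the skeleton. A *bucket* is the vertex set of a connected component of the undirected edges of $\mathcal G$.

A chordless path from $S$ to $T$ is *possibly causal* if none of its edges points back towards $S$. The *critical set* $\mathbf C_T$ of $S$ with respect to $T$ is the set of second vertices of such paths [7].

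**Theorem 2.1** ([1, Theorem 4.5 and Algorithm 2]). *Let $T\ne S$ in an MPDAG. Then $T$ is a definite non-descendant of $S$ if and only if $\mathbf C_T=\emptyset$. It is a definite descendant if and only if $\mathbf C_T$ contains a child of $S$ or two nonadjacent vertices.*

### 2.2 Reachability and the $k$-Cycle Hypothesis

Algorithms run on a word RAM, and graphs are given by adjacency lists. An instance of $\mathrm{Reach}(s,N)$ is a DAG together with a list of pairs $(U,W)$ having at most $s$ distinct *start vertices* $U$. The total number of vertices, edges and pairs is at most $N$. The task is to decide, for each pair, whether $U$ reaches $W$. One search per start vertex takes $O(sN)$ time.

**Hypothesis 2.2** ($k$-Cycle [14]). *For every $\varepsilon>0$ there is a $k$ such that no randomized algorithm detects a directed cycle of length $k$ in $m$-edge digraphs in time $O(m^{2-\varepsilon})$.*

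The APSP, 3SUM and Hyperclique hypotheses were refuted in 2026 [19, 20]. We know of no refutation of Hypothesis 2.2, but we state our main theorem as an equivalence that does not depend on it. The hypothesis is used only where it is named.

## 3 Problem formulation

The input of **Classify** is an MPDAG $\mathcal G$ with $n$ vertices and $m$ edges, and a vertex $S$. The output is the type of every other vertex with respect to $S$. We use these parameters:

- $N=n+m$, $d=|sib(S)|$ and $r=d+|ch(S)|$;
- $\kappa$, the size of a largest clique in $sib(S)$;
- $c$, the number of maximal cliques in $sib(S)$.

We put $\kappa=c=1$ if $d=0$. Always $\kappa\le\sqrt{2N}$, whereas $r$ and $c$ are of order $N$ already on a star.

| Task | Zuo et al. [1] | Criteria of [8, 9] with [10] | This paper |
|---|---|---|---|
| One pair | $O(rm)$ | $O(cN)$ | $O(N)$ |
| Classify | $O(rmn)$ | $O(cN)$ | $O(\kappa N)$ |
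| Definite ancestors of one vertex | $O(m^2)$ | $O(N^2)$ | $O(N)$ |
| All pairs | $O(nm^2)$ | $O(N^2)$ | $O(nN)$ |

In the last two rows, the earlier methods are run once for each $S$. Section 4 proves the last column, and Section 5 shows where improvement stops.

## 4 Faster identification of ancestral relations in MPDAGs

### 4.1 Graphical criteria

We first express all critical sets of $S$ through a single DAG.

**Lemma 4.1.** *In time $O(N)$ one can order each bucket so that the earlier neighbours of every vertex within its bucket form a clique, and so that the following holds. Orient all edges inside buckets by these orders, and keep the other edges of $\mathcal G$. The result is a DAG $\mathcal D_S$ that is Markov equivalent to the members of $[\mathcal G]$ and satisfies $pa(S,\mathcal D_S)=pa(S)$.*

The DAG $\mathcal D_S$ may violate the background knowledge, which does no harm. Let $\mathcal H$ be obtained from $\mathcal D_S$ by deleting $S$ and every edge that points into $adj(S)$.

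**Lemma 4.2.** *For every $T\neq S$, we have $\mathbf C_T=an(T,\mathcal H)\cap(sib(S)\cup ch(S))$.*

The proofs are in Appendices B.1 and B.2. Thus $\mathbf C_T=\{T\}$ for siblings and children of $S$, and for every other $T\ne S$,

$$\mathbf C_T=\bigcup_{P\in pa(T,\mathcal H)}\mathbf C_P. \tag{1}$$

Call $T$ *open* if $\emptyset\ne\mathbf C_T\subseteq sib(S)$. Only open vertices need the adjacency test of Theorem 2.1. Order $sib(S)$ as in Lemma 4.1. For a sibling $V$, let $\mathbf Q(V)$ consist of $V$ and its earlier neighbours in $sib(S)$. For open $T$, let $\ell(T)$ be the last element of $\mathbf C_T$.

Each $\mathbf Q(V)$ is a clique, and every clique of siblings with last vertex $V$ lies in $\mathbf Q(V)$. Hence $\max_V|\mathbf Q(V)|=\kappa$ when $d\geq1$, and Theorem 2.1 takes the following form.

**Proposition 4.3.** *An open vertex $T$ is a definite descendant of $S$ if and only if $\mathbf C_T\not\subseteq\mathbf Q(\ell(T))$.*

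When the target is fixed instead of $S$, another form is more useful. For a bucket $\mathbf B$ and $\mathbf X\subseteq\mathbf B$, let $hull_{\mathbf B}(\mathbf X)$ consist of $\mathbf X$ and all vertices of chordless paths in $\mathbf B$ with both ends in $\mathbf X$.

**Theorem 4.4.** *Let $S\neq T$, and let $\mathbf B$ be the bucket of $S$. Then $T$ is a definite descendant of $S$ if and only if $S\in hull_{\mathbf B}(an(T,\mathcal G)\cap\mathbf B)$.*

The proof is in Appendix B.3.

### 4.2 Algorithms

A set of more than $\kappa$ siblings is not a clique, so recursion (1) can be truncated at size $\kappa$.

> **Algorithm 1.** Classifying all vertices with respect to $S$
>
> 1. Compute $\mathcal H$, the sets $\mathbf Q(V)$, and $\kappa$.
> 2. Search $\mathcal H$ from $ch(S)$ and from $sib(S)$. Vertices reached from $ch(S)$ are definite descendants. Vertices reached by neither search are definite non-descendants. The rest are open.
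> 3. Evaluate (1) in topological order. If $|\mathbf C_T|>\kappa$, or a parent of $T$ in $\mathcal H$ is flagged, store a flag in place of $\mathbf C_T$.
> 4. An open $T$ is a possible descendant if it is unflagged and $\mathbf C_T\subseteq\mathbf Q(\ell(T))$. Otherwise it is a definite descendant.

**Theorem 4.5.** *On every MPDAG, deterministically:*

- *(a) Algorithm 1 solves Classify in time $O(\kappa N)$.*
- *(b) One pair can be classified in time $O(N)$.*
- *(c) The definite ancestors of a vertex $T$, that is, all $S$ of which $T$ is a definite descendant, can be found in time $O(N)$.*
- *(d) All pairs can be classified in time $O(nN)$.*

The proof is in Appendix B.4. In particular, Classify takes linear time whenever the true DAG has bounded in-degree.

## 5 Lower bounds for fair feature selection in MPDAGs

### 5.1 General case

Classify asks about one vertex, yet we show that it can carry out $\kappa$ unrelated graph searches. Let $\mathcal F$ be a DAG with a list of pairs whose start vertices are $U_1,\dots,U_s$. Extend $\mathcal F$ to a graph $\mathcal G_{\mathcal F}$ as follows.

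1. Add the *core*. Its vertices are $S,X_1,\dots,X_s,Y_1,\dots,Y_s$. Its edges are $S-X_i$ and $S-Y_i$ for all $i$, and $X_i-X_j$ and $X_i-Y_j$ for all $i\ne j$.
2. Add $X_i\to U_i$ for all $i$.
3. For each listed pair $\pi=(U_i,W)$, add a vertex $T_\pi$ with $W\to T_\pi\leftarrow Y_i$.
4. Give each vertex of $\mathcal F$ and each $T_\pi$ two new *private parents* of degree one.

The point of the core is that $Y_i$ is adjacent to every $X_j$ except $X_i$.

**Lemma 5.1.** *The graph $\mathcal G_{\mathcal F}$ is a CPDAG with $d=2s$ and $\kappa=s$. The definite descendants of $S$ are exactly the vertices $T_\pi$, with $\pi=(U_i,W)$, for which $U_i$ reaches $W$ in $\mathcal F$.*

The proof is in Appendix B.5, and Appendix C gives an example. Proposition 4.3 yields a reduction in the other direction, which gives the main theorem.

**Theorem 5.2.**

*(a) For $s\le\sqrt N$, $\mathrm{Reach}(s,N)$ reduces in time $O(N)$ to Classify on one CPDAG with $d=2s$. Conversely, Classify on an MPDAG with $d\le\sqrt N$ reduces in time $O(N)$ to one instance of $\mathrm{Reach}(d,O(N))$.*

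*(b) If one of the following problems can be solved in time $O(N^{3/2-\varepsilon})$ for some $\varepsilon>0$, then so can all three: Classify on arbitrary MPDAGs, Classify on CPDAGs, and $\mathrm{Reach}(\sqrt N,N)$.*

**Theorem 5.3.**

*(a) Assume Hypothesis 2.2, and fix $0<\alpha\le 1/2$ and $\varepsilon>0$. No randomized algorithm decides in time $O(N^{1+\alpha-\varepsilon})$ whether $S$ has a definite descendant, even on CPDAGs with $d\le N^\alpha$. In particular, Classify cannot be solved in time $O(\kappa^{1-\varepsilon}N)$ or $O(N^{3/2-\varepsilon})$.*

*(b) An $O(N^{\gamma})$ algorithm for Classify, with $\gamma\ge1$, multiplies $t\times t$ Boolean matrices in time $O(t^{2\gamma})$.*

*(c) For all $1\le s\le t$ there is a family of CPDAGs with $N=\Theta(t^2)$ and $\kappa=s$, obtained from one graph by switching designated directed edges on or off, with the following property. Every circuit of binary AND and OR gates that computes the definite descendants of $S$ from the switches has at least $st^2=\Omega(\kappa N)$ gates.*

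The proofs are in Appendices B.6 and B.7. Part (a) concerns a single bit: whether `FairRelax` differs at all from the baseline `Unaware` of [1], which discards only $S$. Part (c) needs no hypothesis, but applies only to monotone circuits.

### 5.2 Several sensitive attributes

Let $\mathbf A$ be a set of sensitive attributes. Call $T\notin\mathbf A$ a *definite descendant of $\mathbf A$* if in every DAG of $[\mathcal G]$ it descends from some member of $\mathbf A$. The definition lets that member depend on the DAG, but this freedom is never needed.

**Proposition 5.4.** *A vertex is a definite descendant of $\mathbf A$ if and only if it lies outside $\mathbf A$ and is a definite descendant of one member of $\mathbf A$.*

**Theorem 5.5.** *The definite descendants of $\mathbf A$ can be found in time $O(nN)$. Under Hypothesis 2.2, no $O(N^{2-\varepsilon})$ algorithm decides whether one exists, even on CPDAGs in which each member of $\mathbf A$ has exactly two neighbours.*

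The proofs are in Appendix B.8. The features of `Fair` still take linear time for a set [6], so the two methods of [1] are here separated by a factor $N^{1-o(1)}$.

### 5.3 Under random background knowledge

The experiments in [1] reveal randomly chosen orientations. Given a true DAG $\mathcal D$, let $\mathcal G_p$ be the MPDAG obtained by revealing the direction of each undirected edge of its CPDAG independently with probability $p\in(0,1)$. The algorithm receives $\mathcal G_p$.

**Theorem 5.6.**

*(a) For every $\mathcal D$ and $S$, Algorithm 1 runs on $\mathcal G_p$ in expected time $O\big(N\min\{\sqrt N,\ p^{-1}\log N\}\big)$.*

*(b) Assume Hypothesis 2.2, fix $0<\alpha\le1/2$ and $\varepsilon>0$, and let $p=N^{-\alpha}$. No $O(N^{1-\varepsilon}/p)$ algorithm solves Classify on $\mathcal G_p$ with probability at least $0.9$ for every $\mathcal D$ and $S$.*

The proof is in Appendix B.9. Thus a constant fraction of random knowledge makes the problem nearly linear on every graph, while a fraction $N^{-1/2}$ leaves the exponent at $3/2$.

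## 6 Conclusion and discussion

The cubic bound of [1] can be lowered to $O(N^{3/2})$, and lowering the exponent further is equivalent to beating repeated graph search for $\mathrm{Reach}(\sqrt N,N)$. On a DAG, ancestors and descendants are equally easy to find. On an MPDAG, definite ancestors still take linear time, while definite descendants cost as much as $\kappa$ searches.

We prove no unconditional superlinear bound for general algorithms. By Theorem 5.2(a), such a bound on our instances would also be one for reachability. We also take the MPDAG as given, so the statistical cost of learning it is a separate question.

## A Preliminaries: existing results

Besides Theorem 2.1, we use the following facts.

**(F1)** [4] Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures. In particular, the edges of v-structures are directed in the CPDAG and in $\mathcal G$.

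**(F2)** [5] Each bucket of a CPDAG induces an undirected chordal graph. A bucket of an MPDAG lies inside a bucket of its CPDAG. It is therefore chordal and contains no v-structure.

**(F3)** [3] An MPDAG contains no $X\to Y-Z$ with $X,Z$ nonadjacent (rule R1). It contains no $X\to Y\to Z$ with $X-Z$ (rule R2).

**(F4)** [11] Maximum cardinality search (MCS) repeatedly visits an unvisited vertex with the most visited neighbours, breaking ties arbitrarily. It takes linear time. On a chordal graph, the earlier neighbours of each vertex form a clique. The search may begin with any clique in any order, because each next vertex of the clique is adjacent to all visited vertices.

**(F5)** [11] A chordal graph has at most $n$ maximal cliques, and they can be listed in linear time. Given marked vertices, the following two operations can be applied exhaustively to this list in linear time: delete an unmarked vertex that lies in only one set, and delete a set contained in another.

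**(F6)** [12] A vertex is *simplicial* if its neighbours form a clique. In a chordal graph, every other vertex lies on a chordless path between two simplicial vertices.

**(F7)** [13] A circuit of binary AND and OR gates for the Boolean product of an $s\times t$ and a $t\times t$ matrix has at least $st^2$ AND gates.

**(F8)** [17] Given a CPDAG and consistent background knowledge, the MPDAG can be computed in time $O(n^3)$.

## B Detailed proofs

### B.1 Proof of Lemma 4.1

Let $\mathbf B$ be a bucket and $P\notin\mathbf B$. We claim that

$$P\to X\text{ for some }X\in\mathbf B\quad\Longrightarrow\quad P\to Y\text{ for all }Y\in\mathbf B. \tag{2}$$

By connectivity it suffices to treat $X-Y$. By R1, $P$ and $Y$ are adjacent. Their edge is directed because $P\notin\mathbf B$, and $Y\to P$ would violate R2. This proves (2).

Order every bucket by MCS. By (F2), the parents of $S$ in its own bucket form a clique together with $S$. In that bucket, begin with these parents and then visit $S$. This takes time $O(N)$ and gives $pa(S,\mathcal D_S)=pa(S)$.

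For equivalence, start from any DAG in $[\mathcal G]$ and reorient one bucket $\mathbf B$ at a time.

*No cycle appears.* A new cycle would have vertices both inside and outside $\mathbf B$. It would thus contain a segment $X\to P_1\to\dots\to P_j\to Y$ with $X,Y\in\mathbf B$, $j\ge1$ and all $P_i\notin\mathbf B$. By (2), $P_j\to X$. This closes a cycle that existed before the step, a contradiction.

*The v-structures do not change.* Only vertices of $\mathbf B$ change their parents. Two parents inside $\mathbf B$ are adjacent, by (F2) before the step and by (F4) after it. A parent outside $\mathbf B$ is adjacent to all of $\mathbf B$ by (2). The parents outside $\mathbf B$ are unchanged.

The lemma follows from (F1). ∎

### B.2 Proof of Lemma 4.2

A collider on a chordless path is a v-structure. In a DAG, a path without colliders whose first edge points forward is directed.

Let $C\in\mathbf C_T$, with chordless possibly causal path $\langle S,C,\dots,T\rangle$. Then $C\in sib(S)\cup ch(S)$, so $S\to C$ in $\mathcal D_S$. By (F1) the path has no collider in $\mathcal D_S$, so it is directed there. No vertex after $C$ is adjacent to $S$. Hence the part from $C$ to $T$ lies in $\mathcal H$.

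Conversely, let $C\in sib(S)\cup ch(S)$ reach $T$ in $\mathcal H$, and take a shortest directed path. Each vertex after $C$ has an incoming edge in $\mathcal H$, so it is not adjacent to $S$. A chord of the path would point forward in $\mathcal D_S$, by acyclicity. It would then belong to $\mathcal H$ and shorten the path. So $\langle S,C,\dots,T\rangle$ is chordless, and it is directed in $\mathcal D_S$.

Some $\mathcal D\in[\mathcal G]$ contains $S\to C$. By (F1) the path has no collider in $\mathcal D$, so it is directed in $\mathcal D$. It is therefore possibly causal in $\mathcal G$, and $C\in\mathbf C_T$. ∎

### B.3 Proof of Theorem 4.4

Both conditions hold if $S\in an(T,\mathcal G)$, so assume $S\notin an(T,\mathcal G)$.

Suppose that $S$ lies on a chordless path in $\mathbf B$ with both ends in $an(T,\mathcal G)$. By (F2), the path has no collider in any $\mathcal D\in[\mathcal G]$. One of its two edges at $S$ therefore points away from $S$, and the path stays directed up to that end. Hence $S\in an(T,\mathcal D)$.

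Conversely, let $T$ be a definite descendant. By R1, a chordless possibly causal path consists of undirected edges followed by directed edges. So $\mathbf C_T$ contains no child of $S$, and by Theorem 2.1 it contains nonadjacent siblings $C$ and $C'$. The maximal undirected initial segments of their paths lie in $\mathbf B$ and end in $an(T,\mathcal G)$. Join the two segments at $S$. This gives a walk $W_0,\dots,W_h$ in which $W_{i-1}$ and $W_{i+1}$ are always distinct and nonadjacent.

This walk is a chordless path. Otherwise choose $i<j$, with $j-i\ge2$ minimal, such that $W_i$ and $W_j$ are equal or adjacent. Then $j-i\ge3$. They are not equal, since $W_i$ would then be adjacent to $W_{j-1}$, against minimality. So $W_i,\dots,W_j$ is a chordless cycle on at least four vertices, contradicting (F2). ∎

### B.4 Proof of Theorem 4.5

(a) Correctness follows from Theorem 2.1, Lemma 4.2 and Proposition 4.3. Steps 1 and 2 take linear time, since $\sum_V|\mathbf Q(V)|\le N$. With a reusable array of marks, Step 3 costs $O(\kappa)$ per edge and Step 4 costs $O(\kappa)$ per vertex.

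(b) One backward search from $T$ in $\mathcal H$ gives $\mathbf C_T$. Apply Theorem 2.1 and Proposition 4.3.

(c) Find $an(T,\mathcal G)$ by one search. In each bucket $\mathbf B$, mark $\mathbf X=an(T,\mathcal G)\cap\mathbf B$ and run (F5). By Theorem 4.4, it suffices to show that the surviving vertices are $hull_{\mathbf B}(\mathbf X)$.

Throughout the process, every listed set is a clique, and every clique of surviving vertices lies in a listed set. So a vertex is simplicial among the survivors when it is deleted. An interior vertex of an intact chordless path is not simplicial. Hence the whole hull survives.

At the end, the listed sets are the maximal cliques of the surviving graph. Every unmarked survivor lies in two of them, so it is not simplicial. By (F6), it lies on a chordless path between two marked vertices.

(d) Run Steps 1 and 2 of Algorithm 1 for every $S$, which finds all definite non-descendants. Run (c) for every $T$. ∎

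### B.5 Proof of Lemma 5.1

Orient the core by the order $S,X_1,\dots,X_s,Y_1,\dots,Y_s$, and call the resulting DAG $\mathcal D$. The earlier neighbours of each core vertex form a clique. So the core is chordal and has no v-structure.

Each directed edge of $\mathcal G_{\mathcal F}$ forms a v-structure with a private parent of its head. It is therefore directed in the CPDAG of $\mathcal D$. No edge enters the core from outside, so by (F1) and (F4) every MCS order of the core gives a DAG equivalent to $\mathcal D$. Starting MCS at either end of a core edge shows that this edge takes both directions. Hence $\mathcal G_{\mathcal F}$ is the CPDAG of $\mathcal D$.

A clique of siblings contains at most one $Y_i$, and then omits $X_i$. Thus $\kappa=s$.

All other core vertices are siblings of $S$, so $\mathcal H$ consists of the directed edges of $\mathcal G_{\mathcal F}$. For $W$ in $\mathcal F$ and $\pi=(U_i,W)$, Lemma 4.2 gives

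$$\mathbf C_W=\{X_j: U_j\text{ reaches }W\},\qquad \mathbf C_{T_\pi}=\mathbf C_W\cup\{Y_i\}.$$

All other critical sets have at most one element. The set $\mathbf C_W$ is a clique, and $\mathbf C_{T_\pi}$ fails to be a clique exactly when $X_i\in\mathbf C_W$. Since $S$ has no children, Theorem 2.1 completes the proof. ∎

### B.6 Proof of Theorem 5.2

(a) The graph $\mathcal G_{\mathcal F}$ has size $O(N+s^2)$, so Lemma 5.1 gives the first reduction.

For the converse, perform Steps 1 and 2 of Algorithm 1. Compute $\ell(T)$ for all open $T$ in linear time, by passing only the latest sibling along the edges of $\mathcal H$. For each sibling $V$, add to $\mathcal H$ a vertex $\bar V$ with edges to all of $sib(S)\setminus\mathbf Q(V)$. This adds at most $d^2\le N$ edges. By Lemma 4.2 and Proposition 4.3,

$$\text{an open }T\text{ is a definite descendant of }S\iff\overline{\ell(T)}\text{ reaches }T. \tag{3}$$

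(b) An algorithm for MPDAGs applies to CPDAGs. By (a), an algorithm for CPDAGs solves $\mathrm{Reach}(\sqrt N,N)$. It remains to close the circle when $d$ is unrestricted.

Suppose that $\mathrm{Reach}(\sqrt N,N)$ takes time $O(N^{3/2-\delta})$, where $0<\delta\le1/2$. Compute the open vertices and $\ell$ as in (a), and put $\tau=\lceil N^{(1-\delta)/2}\rceil$. Call a sibling $V$ *heavy* if $|\mathbf Q(V)|>\tau$, and *light* otherwise. There are at most $N/\tau$ heavy siblings.

*Light case.* Run Step 3 with $\tau$ in place of $\kappa$, in time $O(\tau N)$. This settles each open $T$ with $\ell(T)$ light. Either $\mathbf C_T$ is known and can be tested in time $O(\tau)$, or it is too large to lie in $\mathbf Q(\ell(T))$.

*Heavy case.* Add to $\mathcal H$ a balanced binary tree, directed away from its root, whose leaves are the siblings in their order. The set $sib(S)\setminus\mathbf Q(V)$ is a union of at most $|\mathbf Q(V)|+1$ intervals. It is therefore the leaf set of $O(|\mathbf Q(V)|\log N)$ subtrees. For each heavy $V$, add $\bar V$ with edges to the roots of these subtrees.

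The resulting DAG is built in time $O(N\log N)$, and (3) holds whenever $\ell(T)$ is heavy. Split the heavy siblings into $O(N^{\delta/2})$ groups of at most $\sqrt N$, and solve one reachability instance per group. The total time is

$$O\big(\tau N+N^{\delta/2}(N\log N)^{3/2-\delta}\big)=O(N^{3/2-\delta/3}).$$

For randomized algorithms, here and below, each call is repeated $O(\log N)$ times and majorities are taken. ∎

### B.7 Proof of Theorem 5.3

(a) We first recall the standard reduction from cycles to reachability [15, 16]. Fix $k$ and a digraph with $m$ edges and no isolated vertices. Colour its vertices uniformly at random from $\mathbb Z_k$, and keep only the edges from a colour $j$ to the colour $j+1$. Split each vertex $V$ of colour $0$ into $V^{out}$, carrying its outgoing edges, and $V^{in}$, carrying its incoming edges.

The result is a DAG $\mathcal F$. List the pairs $(V^{out},V^{in})$. A reachable pair yields a $k$-cycle, and a given $k$-cycle yields a reachable pair with probability at least $k^{-k}$. So $O(k^k)$ colourings suffice. Pad $\mathcal F$ with isolated vertices to size $M=\Theta(m)$.

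Split the start vertices into $O(M^{1-\alpha})$ groups of at most $s=\lfloor M^\alpha/2\rfloor$, and build $\mathcal G_{\mathcal F}$ for each group. Each graph has size $N$ with $M\le N=O(M)$, and $d\le N^\alpha$. By Lemma 5.1, $S$ has a definite descendant exactly when the group has a reachable pair.

The assumed algorithm would thus detect $k$-cycles in time

$$O\big(M^{1-\alpha}(M+M^{1+\alpha-\varepsilon})\log M\big)=O\big(m^{2-\min(\alpha,\varepsilon)}\log m\big).$$

The exponent does not depend on $k$, which contradicts Hypothesis 2.2. The last sentence of (a) follows from $\alpha=1/2$ and $\kappa\le\sqrt{2N}$.

(b, c) Let $P$ and $P'$ be Boolean matrices of sizes $s\times t$ and $t\times t$. Let $\mathcal F$ have vertices $U_i$, $V_j$ and $W_l$. Put $U_i\to V_j$ when $P_{ij}=1$, and $V_j\to W_l$ when $P'_{jl}=1$. List all pairs $(U_i,W_l)$.

For every choice of the matrices, $\mathcal G_{\mathcal F}$ is a CPDAG of size $O(t^2)$. Adding $t^2$ isolated vertices makes the size $\Theta(t^2)$. By Lemma 5.1, $T_{(U_i,W_l)}$ is a definite descendant exactly when entry $(i,l)$ of the Boolean product is $1$. Taking $s=t$ gives (b). Taking the matrix entries as switches and applying (F7) gives (c). ∎

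### B.8 Proofs of Proposition 5.4 and Theorem 5.5

*Proposition 5.4.* Fix $T$, and choose $\mathcal D\in[\mathcal G]$ with $\mathbf W=an(T,\mathcal D)$ as small as possible. Let $\mathcal D'\in[\mathcal G]$ be arbitrary. Define $\mathcal D''$ by orienting the edges inside $\mathbf W$ as in $\mathcal D'$, and all other edges as in $\mathcal D$.

No edge enters $\mathbf W$ from outside, so $\mathcal D''$ is acyclic. It contains every directed edge of $\mathcal G$, and hence every v-structure of $\mathcal G$. Each of its parent sets lies in the corresponding parent set of $\mathcal D$ or of $\mathcal D'$, so it has no further v-structure. Thus $\mathcal D''\in[\mathcal G]$.

Since $an(T,\mathcal D'')\subseteq\mathbf W\cap an(T,\mathcal D')$, minimality gives $\mathbf W\subseteq an(T,\mathcal D')$. So every vertex of $\mathbf W\setminus\{T\}$ is a definite ancestor of $T$. If $T$ is a definite descendant of $\mathbf A$, then $\mathbf A$ meets $\mathbf W$, as required. The converse is immediate. ∎

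*Theorem 5.5.* For the upper bound, apply Theorem 4.5(c) to every $T$ and use Proposition 5.4.

For the lower bound, replace the core of $\mathcal G_{\mathcal F}$ by $s$ disjoint paths $X_i-S_i-Y_i$, and put $\mathbf A=\{S_1,\dots,S_s\}$. This core is chordal, so the argument of B.5 shows that the graph is a CPDAG. Its size is now linear in that of the reachability instance for every $s$.

By Lemma 4.2 and Theorem 2.1, a vertex is a definite descendant of $S_i$ exactly when both $X_i$ and $Y_i$ reach it along directed edges. These vertices are the $T_{(U_i,W)}$ for which $U_i$ reaches $W$. Apply this to the DAG $\mathcal F$ of B.7(a), with all start vertices in one group. An $O(N^{2-\varepsilon})$ algorithm then contradicts Hypothesis 2.2. ∎

### B.9 Proof of Theorem 5.6

(a) By Theorem 4.5(a) and $\kappa\le\sqrt{2N}$, it suffices to show $\mathbb E\kappa=O(p^{-1}\log n)$ for $n\geq2$. Since $\kappa\le n$, we may assume $p>1/n$. Put $q=1-p$.

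A clique of siblings in $\mathcal G_p$ lies, together with $S$, in a maximal clique $\mathbf L$ of the bucket of $S$ in the CPDAG. There are at most $n$ such cliques. Fix one, and note that $\mathcal D$ orders it linearly.

Scan the vertices of $\mathbf L$ after $S$ in this order. Call a vertex *hit* if it receives a revealed edge from $S$ or from an earlier hit vertex, and *missed* otherwise. A hit vertex descends from $S$ in every DAG of $[\mathcal G_p]$, so it is not a sibling of $S$.

After $i-1$ hits, the next vertex is missed with conditional probability $q^i$. So the number $Z$ of missed vertices is stochastically dominated by $Z_1+\dots+Z_n$, where the $Z_i$ are independent and $\Pr(Z_i=j)=(1-q^i)q^{ij}$ for $j\ge0$. Hence

$$\mathbb E\,q^{-Z/2}\le\prod_{i=1}^n\frac{1-q^i}{1-q^{i-1/2}}\le\frac1{1-q^{1/2}}\le\frac2p.$$

The middle inequality holds because each numerator is at most the next denominator, and the last numerator is at most $1$. Markov's inequality gives $\Pr(Z\ge z)\le(2/p)e^{-pz/2}$. For $z=10p^{-1}\ln n$, this is at most $2n^{-4}$.

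The same bound holds for the vertices before $S$, with all arrows reversed. By a union bound, $\kappa\le2z$ except with probability $4n^{-3}$. Together with $\kappa\le n$, this proves (a).

(b) Take $\mathcal F$ from B.7(a). Let $N$ be a sufficiently large constant multiple of $M$, and put $s=\lfloor N^\alpha/20\rfloor$. Split the start vertices into groups of exactly $s$, adding dummy ones to the last group. The core has size at most $N/2$, so each $\mathcal G_{\mathcal F}$ can be padded with isolated vertices to size exactly $N$. Let the true DAG be the DAG $\mathcal D$ of B.5.

Fix a pair $\pi=(U_i,W)$. If $U_i$ reaches $W$, then $T_\pi$ is a definite descendant whatever is revealed. Suppose that it does not. Let $\mathcal D_i$ orient the core by the order

$$(X_j)_{j\ne i},\quad Y_i,\quad S,\quad X_i,\quad (Y_j)_{j\neq i}.$$

The earlier neighbours of each core vertex form a clique, so $\mathcal D_i$ is equivalent to $\mathcal D$. In $\mathcal D_i$, the only core vertices below $S$ are $X_i$ and the $Y_j$ with $j\ne i$. Hence $T_\pi$ does not descend from $S$ in $\mathcal D_i$.

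The two DAGs differ only on core edges at $S$ or $X_i$, and there are fewer than $4s$ of these. So $\mathcal D_i\in[\mathcal G_p]$ with probability at least $1-4sp\ge0.8$. In that event $T_\pi$ is not a definite descendant.

One run of the assumed algorithm therefore answers each pair correctly with probability at least $0.7$. Majorities over $O(\log N)$ independent samples of the knowledge answer all pairs with high probability.

The knowledge affects only the core, which is the same for all groups. We can thus draw the samples once, close each in time $O(s^3)=O(N^{3/2})$ by (F8), and reuse them. The union bound over pairs needs no independence between groups. The total time is

$$O\big((N^{3/2}+N^{2-\alpha}+N^{2-\varepsilon})\log N\big),$$

which contradicts Hypothesis 2.2. ∎

## C An illustrative example for Lemma 5.1

Let $s=2$, and let $\mathcal F$ consist of the edge $U_1\to W$ and an isolated vertex $U_2$. List the pairs $\pi_1=(U_1,W)$ and $\pi_2=(U_2,W)$. The siblings of $S$ induce the path $Y_2-X_1-X_2-Y_1$.

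The critical set for $T_{\pi_1}$ is $\{X_1,Y_1\}$. These vertices are nonadjacent, so they cannot both point into $S$. Hence $T_{\pi_1}$ is a definite descendant, and `FairRelax` discards it.

The critical set for $T_{\pi_2}$ is the clique $\{X_1,Y_2\}$. The order $X_1,Y_2,S,X_2,Y_1$ gives an equivalent DAG in which $T_{\pi_2}$ does not descend from $S$, so `FairRelax` keeps it. The selected features thus record that $U_1$ reaches $W$ and $U_2$ does not.

## D Additional related works on ancestral relations and their complexity

**Criteria.** The condition of two paths with nonadjacent second vertices appears in [21]. It was proved complete for CPDAGs in [8, 22] and for MPDAGs in [1]. Proposition 4.3 and Theorem 4.4 are derived from it. Perković et al. [6] state the linear bound for definite non-descendants.

The local criteria of [8, 9] use one independence test for each maximal clique of siblings and are designed to work from data. The bound $O(cN)$ in Section 3 results from running those tests with Bayes-Ball [10] on an equivalent DAG. It is the best bound for Classify that we can extract from earlier work.

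**Tools.** Buckets come from [26], and linear-time extension of MPDAGs is studied in [17]. Lemma 4.1 is a simple variant in which the background knowledge may be dropped. Convexity under chordless paths is developed in [12], and the reduction (F5) was applied to collapsibility in [23]. The process of hits and misses in B.9 is known from random acyclic digraphs [24].

**Hardness.** Wienöbst et al. gave a conditional lower bound for extending partially directed graphs [17]. Wienöbst, Weichwald and Henckel showed that moralization and latent projection are equivalent to Boolean matrix multiplication [18]. The $k$-Cycle hardness of reachability for many pairs is in [15, Theorem C.3]. We know of no earlier superlinear lower bound for reading the ancestral relations of one vertex from a given CPDAG or MPDAG.
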